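# THE PRICE OF CLOSURE UNDER MARGINALIZATION FOR ORTHOGONALLY INVARIANT COVARIANCE PRIORS

Claude

*Autonomous unpublished manuscript*

Inverse Wishart priors are closed under marginalization, but they force the eigenvalues of a covariance matrix apart. Shrinkage inverse Wishart priors remove the forcing, but lose the closure. We ask whether an orthogonally invariant prior can have both virtues. The data are normal, the dimension $k$ is proportional to the sample size, and the true eigenvalues are bounded away from zero and infinity, with limit law $\mu_0$. Among marginals of invariant priors in dimension about $tk$, a prior whose posterior is consistent for $\mu_0$ exists if and only if $\mu_0$ is the $t$th free convolution power of a law on $[0,\infty)$. For families closed under marginalization in all dimensions, this must hold for every $t$, so that $\mu_0$ is freely infinitely divisible. When the condition fails, a fixed neighborhood of $\mu_0$ has posterior probability at most $e^{-ck^2}$, with probability tending to one and uniformly over the priors. If also the sample size is at least $k$, the posterior mean of the precision matrix exceeds the best equivariant squared error risk by a constant factor. Two-point and uniform laws fail the condition for every $t>1$.

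*MSC2020 subject classifications.* Primary 62F15; secondary 62H12, 60B20, 46L54.

*Key words and phrases.* Covariance, shrinkage priors, marginalization, posterior consistency, free convolution.

## 1. Introduction.

A Bayesian analysis of a large covariance matrix depends heavily on what the prior says about the eigenvalues. It is also customary to ask that the prior for a set of variables not depend on which other variables were included in the model. This paper shows that the two concerns conflict, and determines exactly when.

Let the columns of the $k\times m$ matrix $Y$ be independent $N_k(0,\Sigma)$ vectors, and put $S=YY'$. Write $\Sigma=\Gamma\Lambda\Gamma'$, with $\Gamma$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. The *spectral distribution* of $\Sigma$ is $\mu_\Sigma=k^{-1}\sum_i\delta_{\lambda_i}$. When $m$ is proportional to $k$, the matrix $\Sigma$ cannot in general be estimated consistently, but $\mu_\Sigma$ can ([11]). This fact underlies nonlinear shrinkage ([13]).

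In the coordinates $(\Lambda,\Gamma)$, the inverse Wishart (IW) density contains the factor $\prod_{i<j}|\lambda_i-\lambda_j|$. The reference prior of [21] omits this factor, and so do the shrinkage inverse Wishart (SIW) priors of Berger, Sun and Song [4], which performed much better than IW priors in their simulations. Later work has treated spiked models ([12]) and hierarchical priors on the eigenvalues ([22]).

Section 5 of [4] points out a drawback: a diagonal block of an IW matrix is IW, whereas a block of an SIW matrix is not SIW. The IW property ([9]) keeps an analysis unchanged when unobserved variables are added or dropped, and it is used in building priors for graphical models ([10]). One might hope that a different shrinkage prior would restore it. Can an orthogonally invariant prior be closed under marginalization and still learn the spectrum?

In general it cannot. Suppose that the prior is the marginal of an invariant prior on $n$ variables, with $n/k\to t$. In the proportional regime, with true eigenvalues bounded away from zero and infinity, the spectra that such priors can learn are exactly the $t$th free convolution powers of laws on $[0,\infty)$. The negative half covers, at one stroke, every hierarchical or empirical Bayes version of the IW prior with scalar scale matrix. It also shows that marginalizing out one percent of the variables of an SIW prior destroys its consistency at two-point spectra.

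The closest earlier work is probabilistic. Free convolution powers describe blocks of randomly rotated matrices ([16, 19]). Infinite invariant matrices were classified, in the complex case, in [17], and matrix models for freely infinitely divisible laws appear in [3, 5]. Those results describe typical draws from a prior. They do not settle our question, because the likelihood acts on the scale $e^{k^2}$ and can pull the posterior to very atypical matrices. We know of no earlier result that connects closure under marginalization with posterior consistency for the spectrum.

Section 2 defines the priors and the relevant classes of spectra. The characterization is given in Section 3. Section 4 draws consequences for marginal likelihoods and risks, and Section 5 lists what remains open. The longer proofs are in the Appendix.

## 2. Extendable priors.

### 2.1. *Definition.*

A random symmetric matrix $X$, or its law, is *invariant* if $O'XO$ has the same law as $X$ for every orthogonal $O$. Priors for $\Sigma$ are probability measures on the positive definite matrices.

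DEFINITION 1. A prior for the $k\times k$ matrix $\Sigma$ is *$n$-extendable* if it is the law of the leading block of an invariant, positive semidefinite $n\times n$ matrix. A sequence $(\pi_k)$ of invariant priors is *projective* if $\pi_k$ is the law of the leading block under $\pi_{k+1}$, for all $k$.

Every invariant prior is $k$-extendable. Members of a projective sequence are $n$-extendable for all $n$. Extendability is preserved by mixing and by adding independent matrices. Three examples will be used.

- In the notation of [4], $\mathrm{IW}(a,\beta I_k)$ is a block of $\mathrm{IW}(a+n-k,\beta I_n)$. Hence any mixture over $(a,\beta)$, of the kind used in hierarchical modeling ([8]), is $n$-extendable for all $n$.
- Under $\mathrm{SIW}(a,\beta I_n)$, with $a>1$ and $\beta>0$, the eigenvectors are Haar distributed and the unordered eigenvalues are independent Inverse Gamma$(a-1,\beta/2)$ ([4], Remark 1). Let $\pi^{\mathrm{SIW}}_{k,n}$ be the law of the leading $k\times k$ block. The parameters $a$ and $\beta$ are held fixed.
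- The *factor prior* $\pi^F_k$ is the law of
$$\Sigma=\sigma^2I_k+\sum_{j=1}^N x_j\xi_j\xi_j',$$
where $N$ is Poisson(1), $\sigma^2$ and the $x_j$ are standard exponential, $\xi_j\sim N_k(0,I_k)$, and all are independent. The sequence $(\pi_k^F)$ is projective.

### 2.2. *The asymptotic setting.*

CONDITION A. As $k\to\infty$, $m/k\to\phi\in(0,\infty)$ and $n/k\to t\in[1,\infty]$, with $n\ge k$. The true covariance matrix $\Sigma_0$ has eigenvalues in $[1/M,M]$ for a fixed $M\ge1$, and $\mu_{\Sigma_0}\to\mu_0$ weakly.

For probability measures on $[0,\infty]$, define
$$f_\mu(s)=\int\frac{s}{\lambda+s}\,\mu(d\lambda),\qquad d(\mu,\nu)^2=\int_1^2\{f_\mu(s)-f_\nu(s)\}^2\,ds.$$
The values of $f_\mu$ on any interval determine $\mu$. Since the space of these measures is compact, $d$ metrizes weak convergence. Put
$$\mathcal U_\varepsilon=\{\Sigma: d(\mu_\Sigma,\mu_0)<\varepsilon\}.$$
A sequence of priors *learns* $\mu_0$ if $\pi(\mathcal U_\varepsilon\mid Y)\to1$ in probability for every $\varepsilon>0$.

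### 2.3. *Free convolution powers.*

For a compactly supported law $\mu$, let $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$. The free cumulants $\kappa_j(\mu)$ are the coefficients of the function $\mathcal R_\mu(y)=\sum_{j\ge1}\kappa_j(\mu)y^{j-1}$, defined near zero by
$$G_\mu\{1/y+\mathcal R_\mu(y)\}=y.$$
For $1\le t<\infty$, the power $\nu^{\boxplus t}$ is the law with $\mathcal R$-function $t\mathcal R_\nu$ ([16]). Define
$$\mathcal F_t=\{\nu^{\boxplus t}:\nu\text{ is compactly supported in }[0,\infty)\},\qquad \mathcal F_\infty=\bigcap_{1\le t<\infty}\mathcal F_t.$$
These classes decrease in $t$, and $\mathcal F_1$ contains every compactly supported law on $[0,\infty)$. The members of $\mathcal F_\infty$ are the compactly supported *free regular* infinitely divisible laws ([1], Theorem 9).

The following restrictions are standard in nature (see [2]). A short proof is in Appendix A.5.

PROPOSITION 1. *Let $\mu\in\mathcal F_t$, where $1<t\le\infty$, and let its support have extreme points $x_-<x_+$.*

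(a) *The kurtosis of $\mu$ minus its squared skewness is at least $2-1/t$.*

(b) *If $\int(x_+-x)^{-1}d\mu=\int(x-x_-)^{-1}d\mu=\infty$, then $t\le2$.*

(c) *The law $\mu$ is not uniform.*

For a two-point law, the quantity in (a) equals 1. For a stationary series with positive, Lipschitz and nonconstant spectral density $g$, Szegő's theorem identifies $\mu_0$ with the law of $g$ at a uniform frequency, and both integrals in (b) diverge. An arcsine law is the free convolution square of a two-point law. Table 1 collects these facts.

TABLE 1. *Values of $t$ for which $\mu_0\in\mathcal F_t$*

| Limit law $\mu_0$ | Values of $t$ |
|---|---|
| Point mass, or Marčenko–Pastur | $1\le t\le\infty$ |
| Arcsine (first-order moving average) | $1\le t\le2$ |
| Stationary series, with $g$ as above | none above 2 |
| Two points | $t=1$ only |
| Uniform (equally spaced eigenvalues) | $t=1$ only |

## 3. Learning the spectrum.

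### 3.1. *Spectra that cannot be learned.*

The main result follows. Its proof is in Appendix A.2.

THEOREM 1. *Assume Condition A, and suppose that $\mu_0\notin\mathcal F_t$. There are a constant $c>0$ and events $\mathcal E_k$, of probability tending to one, such that for all large $k$ every $n$-extendable prior $\pi$ satisfies*
$$\pi(\mathcal U_c)\le e^{-ck^2}\qquad\text{and}\qquad \pi(\mathcal U_c\mid Y)\le e^{-ck^2}\quad\text{for all }Y\in\mathcal E_k.$$

For a two-point law $\mu_0$ and $t>1$, the first inequality says that every extendable prior forces eigenvalues apart: two tight clusters have probability at most $e^{-ck^2}$. The second says that the data do not repair this.

REMARK 1. Neither $c$ nor $\mathcal E_k$ depends on $\pi$. The prior may therefore be selected from the $n$-extendable class after seeing the data. No support or moment condition is placed on it.

The idea of the proof is as follows. Near the true spectrum, the likelihood of the eigenvalues is nearly flat. A posterior that stays there must be in equilibrium under the $k(n-k)$ rotations that mix observed with unobserved variables. The equation of equilibrium turns out to be $\mu_0=\nu^{\boxplus t}$.

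### 3.2. *Spectra that can be learned.*

There is no other obstruction, and one prior serves for the whole class.

THEOREM 2. *Assume Condition A, and suppose that $\mu_0\in\mathcal F_t$.*

(a) *If $t<\infty$, then $\pi^{\mathrm{SIW}}_{k,n}$ learns $\mu_0$.*

(b) *If $t=\infty$, then $\pi^F_k$ learns $\mu_0$.*

The proof, in Appendix A.3, follows the testing method of [18].

COROLLARY 1. *Under Condition A, some sequence of $n$-extendable priors learns $\mu_0$ if and only if $\mu_0\in\mathcal F_t$. Some projective sequence learns $\mu_0$ if and only if $\mu_0\in\mathcal F_\infty$.*

PROOF. Combine Theorems 1 and 2. For the second statement, take $n=k^2$. □

REMARK 2. The case $n=k$ shows that the SIW prior itself learns every $\mu_0$ allowed by Condition A. If the prior is instead placed on $1.01k$ variables, of which only $k$ are observed, it learns no two-point or uniform law. Among projective sequences, none learns a spectrum that the simple factor prior misses.

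## 4. Comparing SIW and extendable priors.

### 4.1. *Comparing marginal likelihoods.*

Let $p_\pi(Y)$ be the marginal density under $\pi$, and let $p_{\mathrm{SIW}}(Y)$ be that under $\mathrm{SIW}(a,\beta I_k)$.

THEOREM 3. *Assume Condition A, and suppose that $\mu_0\notin\mathcal F_t$. There is a $c>0$ such that, for every nonrandom sequence of $n$-extendable priors, $p_{\mathrm{SIW}}(Y)/p_\pi(Y)\ge e^{ck^2}$ with probability tending to one.*

The proof is in Appendix A.3.

### 4.2. *Comparing risks for $m\ge k$.*

Let $\hat\Omega_\pi=E(\Sigma^{-1}\mid Y)$. Let $\hat\Omega_0$ be the same posterior mean under the oracle prior, which fixes $\Lambda$ at its true value $\Lambda_0$ and gives $\Gamma$ the Haar distribution. Among orthogonally equivariant estimators of $\Sigma^{-1}$, $\hat\Omega_0$ has the smallest squared error risk at $\Sigma_0$ (see [22]). That risk is at most $M^2k$.

THEOREM 4. *Assume Condition A with $m\ge k$, and suppose that $\mu_0\notin\mathcal F_t$. There is a $c>0$ such that, for all large $k$ and every $n$-extendable prior $\pi$,*
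$$E\|\hat\Omega_\pi-\Sigma_0^{-1}\|_F^2\ \ge\ E\|\hat\Omega_0-\Sigma_0^{-1}\|_F^2+ck.$$
*If $\pi$ is also supported on $\{\Sigma\succeq\tau I\}$ for a fixed $\tau>0$, the same inequality holds, with $c$ depending on $\tau$, for the risks of $\hat\Omega_\pi^{-1}$ and $\hat\Omega_0^{-1}$ under the entropy loss $L_1(\Sigma,\hat\Sigma)=\mathrm{tr}(\hat\Sigma\Sigma^{-1})-\log|\hat\Sigma\Sigma^{-1}|-k$.*

The proof is in Appendix A.4. Thus no choice of hyperprior brings a hierarchical IW estimator of the precision matrix, with scalar scale matrix, to the oracle risk at these spectra.

## 5. Generalizations.

Orthogonal invariance is used throughout. Priors tied to a basis, such as those for sparse or banded matrices, can be closed under marginalization without being covered by Theorem 1.

Three questions remain open. We have not proved the analogue of Theorem 4 for the posterior mean of $\Sigma$, or for $L_1$ without the support condition. We have not treated $m/k\to\infty$, where any obstruction would have to be sought on a finer scale. Finally, our results do not decide whether an SIW prior can be extended exactly by $o(k)$ variables.

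## APPENDIX

Condition A is assumed throughout, and limits may be taken along subsequences. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and $\partial_i$ for $\partial/\partial\lambda_i$. Direct differentiation shows that, for any fixed law $\mu$,
$$|\partial_i\,d(\mu_\Sigma,\mu)^2|\le 2/k,\qquad |\lambda_i\partial_i\,d(\mu_\Sigma,\mu)^2|\le 1/(2k).\tag{A.1}$$

### A.1. The likelihood of the eigenvalues.

Let $p(Y\mid\Sigma)$ be the normal density, and put
$$p_\Lambda(Y)=\int p(Y\mid\Gamma\Lambda\Gamma')\,d\Gamma,\qquad p_0=p_{\Lambda_0},$$
where $d\Gamma$ is Haar measure. Under an invariant prior, the posterior of $\Lambda$ is proportional to $p_\Lambda(Y)\pi(d\Lambda)$. The singular values of $Y$ have the same law under $p_0$ as under $\Sigma_0$.

For fixed $Y$ of full rank, $p_\Lambda(Y)$ is bounded in $\Lambda$. Indeed, it depends only on the singular values of $Y$ and is nonincreasing in each. Being a density, it is at most the reciprocal volume of the operator norm ball whose radius is the smallest singular value of $Y$.

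Fix $C_0$ such that $\|S\|\le C_0m$ with probability tending to one. Let $\gamma_i$ be the $i$th column of $\Gamma$, and let $\psi_i$ be the mean of $\gamma_i'S\gamma_i/(m\lambda_i)$ under the density proportional to $p(Y\mid\Gamma\Lambda\Gamma')$. When $\|S\|\le C_0m$,
$$\lambda_i\partial_i\log p_\Lambda=\frac m2(\psi_i-1),\qquad 0\le\psi_i\le C_0/\lambda_i.\tag{A.2}$$
Consequently, for a constant $C_1$,
$$|\log p_\Lambda-\log p_{\tilde\Lambda}|\le C_1k^2\Delta(\Lambda,\tilde\Lambda),\qquad \Delta(\Lambda,\tilde\Lambda)=\frac1k\sum_i\Big\{\Big|\log\frac{\lambda_i}{\tilde\lambda_i}\Big|+\Big|\frac1{\lambda_i}-\frac1{\tilde\lambda_i}\Big|\Big\}.\tag{A.3}$$
Here both lists may be sorted, since $p_\Lambda$ is symmetric in the $\lambda_i$.

LEMMA 1. *Let $\mathcal E_k$ be the event that $Y$ has full rank, $\|S\|\le C_0m$, and $\log(p_\Lambda/p_0)\le k^{3/2}$ for all $\Lambda$ with entries in $[1/k,k]$. Its probability tends to one.*

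PROOF. Take a grid of mesh $k^{-3}$ in each $\log\lambda_i$. It has $e^{O(k\log k)}$ points. Each ratio $p_\Lambda/p_0$ has mean one, so by Markov's inequality all grid values of $\log(p_\Lambda/p_0)$ are below $k^{3/2}/2$ with probability tending to one. By (A.2), moving to the nearest grid point changes $\log p_\Lambda$ by $O(1)$. □

The next lemma says that the likelihood is nearly flat near $\mu_0$, whatever a few extreme eigenvalues do.

LEMMA 2. *Let $Y\in\mathcal E_k$ and $\Lambda$ be sequences with $\mu_\Lambda\to\mu_0$. For every $\eta>0$,*
$$Z_\eta:=\frac1k\sum_i\frac{\lambda_i}{\lambda_i+\eta}\,|\psi_i-1|\to0.$$
*Moreover, $Z_\eta\le1+C_0/\eta$ for every $\Lambda$.*

PROOF. By (A.2), each summand is at most $1+C_0/\eta$. Let $J=\{i:1/(2M)\le\lambda_i\le2M\}$. Then $j=k-|J|$ is $o(k)$, so it suffices to treat $i\in J$.

Fix $0<\delta<1/2$ and let $\epsilon_i=\mathrm{sign}(\psi_i-1)$. Put $\tilde\lambda_i=\lambda_i/(1-\delta\epsilon_i)$ for $i\in J$, and $\tilde\lambda_i=\lambda_i$ otherwise. Jensen's inequality, used as in the EM algorithm, gives
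$$\log\frac{p_{\tilde\Lambda}}{p_\Lambda}\ge\frac m2\sum_{i\in J}\{\log(1-\delta\epsilon_i)+\delta\epsilon_i\psi_i\}\ge\frac m2\sum_{i\in J}\{\delta|\psi_i-1|-\delta^2\}.\tag{A.4}$$

We show that the left side is at most $o(k^2)$. In the integral defining $p_\Lambda$, condition on the columns $\gamma_i$ with $i\notin J$. The remaining integral is
$$I(\Lambda_J,\ell^*)=\int_{O(k-j)}\exp\{-\tfrac12\mathrm{tr}(\Lambda_J^{-1}O'\,\mathrm{diag}(\ell^*)\,O)\}\,dO,$$
where $\ell^*$ lists the eigenvalues of $S$ compressed to the orthogonal complement of those columns. Let $\ell_1\ge\dots\ge\ell_k$ be the eigenvalues of $S$. Interlacing gives $\ell_{i+j}\le\ell_i^*\le\ell_i$, and hence $\sum_i|\ell_i^*-\ell_i|\le j\|S\|$.

Replacing $\ell^*$ by $(\ell_1,\dots,\ell_{k-j})$ therefore changes $\log I$ by $O(jk)$, uniformly in the conditioning columns, provided the entries of $\Lambda_J$ are at least $1/(3M)$. It follows that $\log p_\Lambda$ is a function of $\Lambda_J$, plus a function of $\Lambda_{J^c}$, plus an error $O(jk)$.

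Thus the left side of (A.4) changes by only $o(k^2)$ if all entries outside $J$ are replaced by 1 in both $\Lambda$ and $\tilde\Lambda$. After this replacement, $\log(p_{\tilde\Lambda}/p_0)\le k^{3/2}$ because $Y\in\mathcal E_k$. Also $\Delta(\Lambda,\Lambda_0)\to0$, so $\log(p_\Lambda/p_0)=o(k^2)$ by (A.3).

Now (A.4) yields $\limsup k^{-1}\sum_{i\in J}|\psi_i-1|\le\delta$. Let $\delta\to0$. □

### A.2. Proof of Theorem 1.

We use integration by parts on the orthogonal group, in the manner of Schwinger–Dyson equations ([6]). The trace identity that results is known, for typical random projections, from the theory of sketching ([14]). Here it is needed under a posterior.

Fix a positive definite $n\times n$ matrix $\Theta$. For $O\in O(n)$, let $X=O'\Theta O$, partitioned so that $\Sigma=X_{11}$ is $k\times k$. For $u,r>0$, put
$$A=X(X+uI)^{-1},\qquad R_r=(\Sigma+rI)^{-1},$$
$$T_r=r\,\mathrm{tr}R_r\,\{\mathrm{tr}A-\mathrm{tr}(\Sigma R_r)\}+r\{(u-r)\,\mathrm{tr}R_r-(n-k)\}\,\mathrm{tr}(R_rA_{11}).$$
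Note that $\mathrm{tr}A$ does not depend on $O$.

LEMMA 3. *We have $0\le\mathrm{tr}(R_rA_{11})\le k/u$. Let $W(\Sigma)$ be smooth, positive and orthogonally invariant, and let $E_W$ denote expectation under the density on $O(n)$ proportional to $W$. For $0<\eta<s$,*
$$|E_W(T_s-T_\eta)|\le k+2E_W\sum_i\frac{\lambda_i}{\lambda_i+\eta}\,|\lambda_i\partial_i\log W|.$$

PROOF. The leading block of $(X+uI)A=X$ gives
$$C:=X_{12}A_{21}=\Sigma-(\Sigma+uI)A_{11}.\tag{A.5}$$
In an eigenbasis of $\Sigma$, concavity of $x/(x+u)$ shows that the $i$th diagonal entry of $A_{11}$ lies in $[0,\lambda_i/(\lambda_i+u)]$. This proves the first claim. It also shows that the diagonal entries $c_i$ of $C$ in that basis satisfy $0\le c_i\le\lambda_i$.

For $i\le k<l$, let $D_{il}$ be differentiation along the rotation that moves column $i$ of $O$ toward column $l$. Let $x_l\in\mathbb R^k$ consist of the first $k$ entries of column $l$ of $X$, and let $e_i$ be the $i$th coordinate vector. For $j\le k$, the entries of $\Sigma$ and $A$ change according to
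$$D_{il}\Sigma=e_ix_l'+x_le_i',\qquad D_{il}(A)_{jl}=\delta_{ij}(A)_{ll}-(A)_{ji}.$$
Using $D_{il}R_r=-R_r(D_{il}\Sigma)R_r$, we find
$$\sum_{i,l}D_{il}(R_rA_{12})_{il}=\mathrm{tr}R_r\,\mathrm{tr}A_{22}-(n-k)\,\mathrm{tr}(R_rA_{11})-\mathrm{tr}R_r\,\mathrm{tr}(R_rC)-\mathrm{tr}(R_r^2C).$$
By (A.5),
$$\mathrm{tr}(R_rC)=\mathrm{tr}(\Sigma R_r)-\mathrm{tr}A_{11}-(u-r)\,\mathrm{tr}(R_rA_{11}).$$
Hence $r$ times the preceding sum equals $T_r-r\,\mathrm{tr}(R_r^2C)$, where $0\le r\,\mathrm{tr}(R_r^2C)\le k$.

Now take $V=(sR_s-\eta R_\eta)A_{12}$. The eigenvalues of $sR_s-\eta R_\eta$ are
$$w_i=\frac{(s-\eta)\lambda_i}{(\lambda_i+s)(\lambda_i+\eta)}\in\Big[0,\frac{\lambda_i}{\lambda_i+\eta}\Big].$$
The gradient of $\log W$ is diagonal in an eigenbasis of $\Sigma$, so
$$\sum_{i,l}V_{il}D_{il}\log W=2\sum_iw_ic_i\,\partial_i\log W.$$
Invariance of Haar measure gives $\sum_{i,l}\int D_{il}(V_{il}W)\,dO=0$, and the inequality follows. □

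PROOF OF THEOREM 1. *Step 1. Reductions.* If $t=\infty$, choose a finite $r$ with $\mu_0\notin\mathcal F_r$. For large $k$, an $n$-extendable prior is $\lceil rk\rceil$-extendable. We may thus assume that $t<\infty$.

Let $\pi_\Theta$ be the law of the leading block of $O'\Theta O$, with $O$ Haar distributed. An $n$-extendable prior is a mixture of the $\pi_\Theta$, and its posterior is a mixture of their posteriors. So it suffices to prove the bounds uniformly in $\Theta$.

We may also take $\Theta$ positive definite. For singular $\Theta$, apply the bounds to $\Theta+\tau I$ and let $\tau\downarrow0$. Fatou's lemma applies on the open set $\mathcal U_c$. The normalizing constants converge because $p_\Lambda(Y)$ is bounded in $\Lambda$.

*Step 2. Tilting.* Suppose that the posterior bound fails for every $c>0$. Along a subsequence, there are then $\Theta$, $Y\in\mathcal E_k$ and $\varepsilon_k\to0$, with $\varepsilon_k\ge1/k$, such that
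$$\pi_\Theta(\mathcal U_{\varepsilon_k}\mid Y)\ge e^{-\varepsilon_kk^2}.$$
Put $\delta_k=\sqrt{\varepsilon_k}$ and
$$W(\Sigma)=p_\Lambda(Y)\exp\{-\delta_kk^2d(\mu_\Sigma,\mu_0)^2\}.$$
For each $x>0$,
$$P_W\{d(\mu_\Sigma,\mu_0)>x\}\le\exp\{-k^2(\delta_kx^2-\delta_k\varepsilon_k^2-\varepsilon_k)\}\to0.$$
Thus $\mu_\Sigma\to\mu_0$ in $P_W$-probability, and Lemma 2 gives $E_WZ_\eta\to0$. By Lemma 3, (A.1) and (A.2),
$$|E_W(T_s-T_\eta)|\le k+mk\,E_WZ_\eta+\delta_kk^2=o(k^2).\tag{A.6}$$
If instead the prior bound fails, omit $p_\Lambda(Y)$ from $W$. Then (A.6) holds without the middle term. In either case, we will deduce the contradiction $\mu_0\in\mathcal F_t$.

*Step 3. The equilibrium equation.* Write $f_0=f_{\mu_0}$, fix $s>0$, and choose
$$u=s+(t-1)s/f_0(s).$$
Since $s\,\mathrm{tr}R_s/k\to f_0(s)$, this choice makes $(u-s)\,\mathrm{tr}R_s-(n-k)=o(k)$ in probability. Bounded convergence gives
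$$k^{-2}E_WT_s=f_0(s)\{k^{-1}\mathrm{tr}A-1+f_0(s)\}+o(1).$$
On the other hand, for $\eta<s$,
$$k^{-2}|T_\eta|\le(n/k+1)f_{\mu_\Sigma}(\eta)+\eta n/(ku).$$
Since $f_0(\eta)\le M\eta$, we get $\limsup k^{-2}E_W|T_\eta|=O(\eta)$. Letting $\eta\to0$ in (A.6) shows that
$$k^{-1}\mathrm{tr}A\to1-f_0(s).\tag{A.7}$$

*Step 4. Identification.* Pass to a subsequence along which $\mu_{\Theta/t}$ converges to a law $\nu$ on $[0,\infty]$. With $v=u/t$, (A.7) reads
$$t\{1-f_\nu(v)\}=1-f_0(s).$$
By the definition of $u$, this is $f_\nu(v)/v=f_0(s)/s$. Equivalently, $G_\nu(-v)=y$, where $y=G_{\mu_0}(-s)$ and any mass of $\nu$ at infinity contributes zero.

For large $s$, we have $-s=1/y+\mathcal R_{\mu_0}(y)$, and therefore
$$-v=-\frac st+\frac{1-1/t}{y}=\frac1y+\frac{\mathcal R_{\mu_0}(y)}t.$$
So, on a negative half-line, $G_\nu$ agrees with the inverse of $y\mapsto1/y+\mathcal R_{\mu_0}(y)/t$. That inverse is analytic near infinity, real on the real axis, and asymptotic to $1/z$.

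The identity theorem and Stieltjes inversion now show that $\nu$ is a compactly supported probability measure on $[0,\infty)$. Its $\mathcal R$-function is $\mathcal R_{\mu_0}/t$. Hence $\mu_0\in\mathcal F_t$. □

### A.3. Proofs of Theorems 2 and 3.

We use three known limits, all in probability.

- **(F1)** Under $\Sigma_0$, the spectral distribution of $\hat S=S/m$ converges to a nonrandom, compactly supported law $\rho_0\ne\delta_0$ ([15, 20]).
- **(F2)** If $\|\Theta\|$ is bounded, $t<\infty$, $\mu_{\Theta/t}\to\nu$ and $O$ is Haar distributed, then the spectral distribution of the leading $k\times k$ block of $O'\Theta O$ converges to $\nu^{\boxplus t}$ ([7, 16]).
- **(F3)** Let $r$ be a positive integer, and let bounded numbers $x_j\ge0$, $j\le rk$, have empirical law converging to $\nu$. Then $k^{-1}\sum_{j\le rk}x_j\xi_j\xi_j'$ has bounded norm with probability tending to one, and its limiting spectral distribution has free cumulants $r\int x^i\,d\nu$, $i\ge1$ ([15]).

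The next lemma is a form of the Marčenko–Pastur equation that tolerates a change of measure.

LEMMA 4. *Let $\Sigma_k$ be any positive definite matrices, and let $Q$ be a probability with density proportional to $p(Y\mid\Sigma_k)e^{h(Y)}$. Suppose that $h$ is smooth on the full rank matrices, with $\nabla h(Y)=K(Y)Y$ for a symmetric $k\times k$ matrix $K(Y)$. If*
$$E_Q\{\|K\|_1/k+d(\mu_{\hat S},\rho_0)\}\to0,$$
*then $\mu_{\Sigma_k}\to\mu_0$.*

PROOF. For $s>0$, put $q=1-f_{\rho_0}(s)$. Since $\hat S$ has rank at most $m$, we have $0<q<\phi$. Define
$$u=u(s)=\frac{s}{1-q/\phi},\qquad B=\Sigma_k(\Sigma_k+uI)^{-1},\qquad R=(\hat S+sI)^{-1},$$
and consider the vector field $V(Y)=BRY$. Direct calculation gives
$$\mathrm{div}V=\{m-\mathrm{tr}(R\hat S)\}\,\mathrm{tr}(BR)-\mathrm{tr}(BR^2\hat S),$$
$$\langle\Sigma_k^{-1}Y,V\rangle=\frac mu\{\mathrm{tr}(R\hat S)-\mathrm{tr}B+s\,\mathrm{tr}(BR)\},$$
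and $|\langle KY,V\rangle|\le m\|K\|_1$.

The field $V$ is smooth and bounded, and its flow preserves rank. The three quantities above are $Q$-integrable. A change of variables along the flow therefore yields
$$E_Q\{\mathrm{div}V-\langle\Sigma_k^{-1}Y,V\rangle+\langle KY,V\rangle\}=0.$$
The coefficient of $\mathrm{tr}(BR)$ in this identity is $mq/\phi-\mathrm{tr}(R\hat S)$, which is $o(k)$ in mean. Also $0\le\mathrm{tr}(BR)\le k/s$ and $\mathrm{tr}(BR^2\hat S)=O(k)$. Dividing by $mk$ gives $k^{-1}\mathrm{tr}B\to q$, that is,
$$f_{\mu_{\Sigma_k}}\{u(s)\}\to f_{\rho_0}(s).$$

The same argument with $\Sigma_0$ and $h=0$ gives $f_{\mu_0}\{u(s)\}=f_{\rho_0}(s)$. As $f_{\rho_0}$ is strictly increasing, the continuous function $u(s)$ is not constant. Every limit point $\mu$ of $\mu_{\Sigma_k}$ thus has $f_\mu=f_{\mu_0}$ on an interval, and so equals $\mu_0$. □

LEMMA 5. *For each $\varepsilon>0$, there is a $c>0$ such that, for any nonrandom sequence of invariant priors, with probability tending to one,*
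$$\int_{\mathcal U_\varepsilon^c}p_\Lambda(Y)\,d\pi\le e^{-ck^2}p_0(Y).$$

PROOF. By (F1), choose $x_k\to0$ such that $\mathcal T_k=\{d(\mu_{\hat S},\rho_0)\le x_k\}$ has probability tending to one. We claim that, for some $c>0$ and all large $k$,
$$\sup_{\Sigma\notin\mathcal U_\varepsilon}P_\Sigma(\mathcal T_k)\le e^{-2ck^2}.$$
Otherwise, along a subsequence, there are $\Sigma_k\notin\mathcal U_\varepsilon$ with $P_{\Sigma_k}(\mathcal T_k)\ge e^{-\varepsilon_kk^2}$, where $1/k\le\varepsilon_k\to0$. Take
$$h=-\sqrt{\varepsilon_k}\,k^2d(\mu_{\hat S},\rho_0)^2.$$
As in Step 2 above, $\mu_{\hat S}\to\rho_0$ in $Q$-probability. By (A.1), $\|K\|_1\le4\sqrt{\varepsilon_k}\,k^2/m=o(k)$. Lemma 4 then contradicts $\Sigma_k\notin\mathcal U_\varepsilon$.

By the claim and Fubini's theorem, $1_{\mathcal T_k}\int_{\mathcal U_\varepsilon^c}(p_\Lambda/p_0)\,d\pi$ has mean at most $e^{-2ck^2}$. Apply Markov's inequality. □

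PROOF OF THEOREM 2. By Lemma 5, it suffices to prove that, for every $\delta>0$ and all large $k$,
$$p_\pi(Y)\ge e^{-\delta k^2}p_0(Y)\qquad\text{whenever }\|S\|\le C_0m.\tag{A.8}$$
Fix $0<\tau<1$. We show below that, with prior probability at least $e^{-O(k\log k)}$, there is a positive semidefinite $\Sigma^*$ such that
$$\Sigma^*+\tau I\preceq\Sigma\preceq\Sigma^*+3\tau I,\qquad \frac1k\sum_i|\lambda_i^*-\lambda_{0i}|\le\tau^3,\tag{A.9}$$
the eigenvalues being sorted.

Given (A.9), write $\lambda_i=\lambda_i^*+b_i$ with $b_i\in[\tau,3\tau]$. Comparing $\lambda_i$ first with $\lambda_{0i}+b_i$ and then with $\lambda_{0i}$ gives
$$\Delta(\Lambda,\Lambda_0)\le\tau^2+\tau+3\tau(M+M^2).$$
Since $\tau$ is arbitrary, (A.8) follows from (A.3).

(a) Write $\mu_0=\nu^{\boxplus t}$. Choose bounded diagonal matrices $\Theta^*\succeq0$ with $\mu_{\Theta^*/t}\to\nu$. The independent inverse gamma eigenvalues satisfy $\theta_j\in[\theta_j^*+\tau,\theta_j^*+2\tau]$ for all $j\le n$ with probability at least $e^{-O(n)}$. Let $\Sigma^*$ be the leading block of $O'\Theta^*O$. By (F2), (A.9) holds with conditional probability tending to one.

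(b) For each integer $r$, write $\mu_0=\nu_r^{\boxplus r}$. The moment–cumulant formula expresses $\int x^i\,d\nu_r$ as $\kappa_i(\nu_r)$ plus a fixed sum of products of two or more cumulants. Hence
$$r\int x^i\,d\nu_r=\kappa_i(\mu_0)+O(1/r).$$
The limit law in (F3), with $\nu=\nu_r$, therefore converges to $\mu_0$ in moments as $r\to\infty$. It also converges in the Wasserstein distance $W_1$. Fix $r$ so that this distance is below $\tau^3/2$.

Choose bounded $x_j^*\ge0$, $j\le rk$, with empirical law converging to $\nu_r$. The event
$$N=rk,\qquad \sigma^2\in[\tau,2\tau],\qquad x_j\in[x_j^*/k,\ x_j^*/k+k^{-2}]\ \text{ for all }j$$
has probability at least $e^{-O(k\log k)}$. Put $\Sigma^*=k^{-1}\sum_jx_j^*\xi_j\xi_j'$. On this event, $\Sigma-\sigma^2I-\Sigma^*$ is positive semidefinite with norm $O_P(1/k)$. By (F3), (A.9) again holds with conditional probability tending to one. □

PROOF OF THEOREM 3. Let $\varepsilon$ be the constant of Theorem 1. On $\mathcal E_k$, for large $k$, we have $p_\pi\le2\int_{\mathcal U_\varepsilon^c}p_\Lambda\,d\pi$. Bound this by Lemma 5. Then apply (A.8) to the SIW prior, taking $n=k$ there. □

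### A.4. Proof of Theorem 4.

Both estimators are equivariant, so their risks at $\Sigma_0$ equal their Bayes risks under the oracle prior. The difference of the squared error risks is therefore $E\|K\|_F^2$, where $K=\hat\Omega_\pi-\hat\Omega_0$ and $Y\sim p_0$.

Suppose that this difference is $o(k)$ along a subsequence of $n$-extendable priors. Then $E\|K\|_1=o(k)$ by the Cauchy–Schwarz inequality.

Draw $Y\sim p_0$, and then draw $\Sigma$ from $\pi(\cdot\mid Y)$. Given $\Sigma$, the density of $Y$ is proportional to $p(Y\mid\Sigma)e^{h(Y)}$, with $h=\log(p_0/p_\pi)$.

As a function of $S$, $p_\pi$ is a Laplace transform, and it is finite on the positive definite cone by Appendix A.1. It is thus smooth there, and $\nabla\log p_\pi=-\hat\Omega_\pi Y$. The same holds for $p_0$, so $\nabla h=KY$.

Put
$$\zeta(\Sigma)=E\{\|K\|_1/k+d(\mu_{\hat S},\rho_0)\mid\Sigma\}.$$
By (F1) and our supposition, $E\zeta(\Sigma)\to0$. By Theorem 1, $P(\Sigma\in\mathcal U_c)\to0$. We can therefore choose $\Sigma_k\notin\mathcal U_c$ with $\zeta(\Sigma_k)\to0$. This contradicts Lemma 4 and proves the first statement.

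Under $L_1$, the difference of the risks is
$$E\{\mathrm{tr}(\hat\Omega_\pi^{-1}\hat\Omega_0)-\log|\hat\Omega_\pi^{-1}\hat\Omega_0|-k\}.$$
The integrand is a Bregman divergence of $-\log|\cdot|$. Both matrices are at most $\max(M,1/\tau)I$, and strong convexity on that set bounds the integrand below by $\frac12\min(1/M,\tau)^2\|K\|_F^2$. The second statement follows from the first. □

### A.5. Proof of Proposition 1.

It suffices to treat finite $t$. Write $\mu=\nu^{\boxplus t}$.

For (a), note that $\kappa_4/\kappa_2^2-\kappa_3^2/\kappa_2^3$ equals the kurtosis, minus the squared skewness, minus 2. For $\nu$, it is at least $-1$ by Pearson's inequality. Passing from $\nu$ to $\mu$ divides it by $t$.

For (b) and (c), define
$$\omega(z)=z/t+(1-1/t)/G_\mu(z).$$
The identity $G_\nu\{\omega(z)\}=G_\mu(z)$ holds near infinity by the definition of $\mathcal R$. It extends to the upper half-plane, which $\omega$ maps into itself.

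Suppose that $G_\mu(z)\to\infty$ as $z\downarrow x_+$. Then $\omega$ maps $(x_+,\infty)$ onto $(x_+/t,\infty)$, with positive derivative. So $G_\nu$ extends analytically to the latter interval with real values, and $\nu$ has no mass there. With $w=\omega(z)-x_+/t$ and $z>x_+$,
$$\int\frac{w}{x_+/t+w-x}\,\nu(dx)=1-\frac1t+\frac{(z-x_+)G_\mu(z)}t.\tag{A.10}$$
Letting $z\downarrow x_+$ gives $\nu\{x_+/t\}=1-1/t+\mu\{x_+\}/t$. The same argument applies at $x_-$. Under the hypothesis of (b), we get $2(1-1/t)\le1$, which is $t\le2$.

If $\mu$ is uniform, then $\nu\{x_+/t\}=1-1/t$. The remaining mass $1/t$ contributes at least a constant multiple of $w$ to the left side of (A.10). Since $w\ge(1-1/t)/G_\mu(z)$, the quantity $(z-x_+)G_\mu(z)^2$ stays bounded away from zero as $z\downarrow x_+$. This is impossible, because $G_\mu$ diverges only logarithmically. □
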